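# What a Head Count Can Enforce: Public Equilibria of the Santa Fe Bar Problem with Noisy Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what patient, rational agents can achieve in the Santa Fe bar problem without fees, when each agent errs with a fixed probability and only attendance is observed. The solution concept is perfect public equilibrium. Patience is measured by $H=\delta/(1-\delta)$, where $\delta$ is the discount factor.

With $N$ identical agents there are two thresholds. If $H\ll N^{6/5}$, no equilibrium yields any surplus in the limit, while if $H\gg N^{6/5}$, some equilibrium is fair and nearly efficient. Every equilibrium is asymptotically fair if $H\ll N^2$, and unfair equilibria exist if $H\gg N^2$.

More generally, we study anonymous games with finitely many actions and payoff types. Under nondegeneracy and full-dimensionality conditions, which the bar satisfies, equilibrium payoffs converge throughout the range $N^{6/5}\ll H\ll N^2$ to an explicit set. This set can be strictly smaller than that of the folk theorem, which is restored when $H\gg N^2$.

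## 1. Introduction

The Santa Fe bar problem (SFBP) is due to Arthur [3]. The version studied here runs as follows.

> Every week, each of $N$ people chooses between a bar and an evening at home. The bar is pleasant unless attendance exceeds its capacity. Occasionally someone's plans go astray. Afterwards everyone learns how many came, but nobody learns who.

The paper from which we start [4] observes that the symmetric equilibrium of SFBP is fair but yields no surplus, whereas the efficient equilibria leave the same people at home forever. It proposes an entry fee, paid to those who stay home. Collecting such a fee requires an authority that sees individuals. Can the agents reach a fair and efficient outcome by themselves?

They might take turns, using future turns as currency. But one agent moves attendance by one, against noise of order $\sqrt N$, so persistent cheating takes about $N$ weeks to detect. This suggests that patience $H$ of order $N$ is what cooperation requires. We show that it is not enough. For identical agents using public strategies, the truth is as follows, where $\ll$ means that the ratio tends to zero.

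| Patience | Equilibrium outcomes as $N\to\infty$ |
|---|---|
| $H\ll N^{6/5}$ | all are fair, and none has a surplus |
| $N^{6/5}\ll H\ll N^2$ | all are fair, and some are efficient |
| $H\gg N^2$ | efficient outcomes can be fair or unfair |

### 1.1 Game-Theoretic Implications

With a fixed population and growing patience, the folk theorem of Fudenberg, Levine and Maskin [6] applies under suitable rank conditions. With fixed patience and a growing population, cooperation unravels [2, 7, 10, 11].

The closest work on the joint limit is that of Sugaya and Wolitzky [14]. They show that cooperation fails in every Nash equilibrium when the per-capita channel capacity of the signal is much smaller than the discount rate. Since a count carries $O(\log N)$ bits, this covers $H\ll N/\log N$. They also prove a near converse under an identification condition. For public equilibria of identical agents who observe counts, Theorem 5.3 extends impossibility to $H\ll N^{6/5}$, and Theorem 7.1 shows that this exponent is exact.

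Our main result, Corollary 7.7, allows several payoff types. For nondegenerate games, and subject to an interiority condition, it identifies the whole limiting payoff set between $N^{6/5}$ and $N^2$.

Several ideas are borrowed. Self-generation is from Abreu, Pearce and Stacchetti [1]. Transfers along tangent hyperplanes and descriptions by half-spaces are from [5, 6]. The obstacle posed by indistinguishable deviations appears in Legros and Matthews [8]. Sannikov and Skrzypacz [12, 13] show how it restricts a fixed set of players who observe Brownian signals, and our limit set is a large-population relative of theirs. A count is only approximately Gaussian, however, and both of our exponents come from the information in the discrepancy.

### 1.2 Economic Implications

Under anonymous monitoring, the conflict between fairness and efficiency is reversed. Among identical agents, efficient sharing needs far less patience than a permanent class of regulars. Among heterogeneous agents, similar types must receive similar payoffs as long as $H\ll N^2$. This can rule out the efficient allocation of seats (Corollary 8.3).

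## 2. Formalization

There are $N$ agents and a finite set $A$ of at least two actions, one of which is called *go*. Each agent has a commonly known type $\theta$ in a finite set $\Theta$. The share of type $\theta$ tends to $\mu_\theta>0$.

Each week, agent $i$ chooses an intended action. With a fixed probability $\varepsilon\in(0,1)$, independently of everything else, she *trembles*, and her realized action $s_i$ is uniform on $A$. Otherwise $s_i$ is the intended action. The public signal is the vector $S$ of counts of realized actions.

An agent of type $\theta$ receives $\pi^0_\theta(s_i,S/N)$ if $S(\mathrm{go})\le cN$. Otherwise the week is *crowded* and she receives $\pi^1_\theta(s_i,S/N)$. These functions are continuous, take values in $[-1,1]$, and may coincide. We assume $\varepsilon/|A|<c<1-\varepsilon+\varepsilon/|A|$.

In SFBP the actions are *go* and *stay*. Staying pays $0$. Going pays $\alpha_\theta\in(0,1)$, less $1$ if the week is crowded. The game is *uniform* if there is only one type.

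**Equilibrium.** Discounted payoffs are normalized by $1-\delta$, where $\delta\in(0,1)$ may depend on $N$. Put $H=\delta/(1-\delta)$ and $r=1/H$. By an *equilibrium* we mean a perfect public equilibrium: strategies depend only on the public history, as in Arthur's description, and are optimal after every such history. Asymmetric strategies, mixing and public randomization are allowed. Let $\mathcal E_N\subset\mathbb R^N$ be the set of equilibrium payoffs.

Given a profile $(p_i)$ of mixed intended actions, let $u_i(a)$ be agent $i$'s expected stage payoff from intending $a$, and let $g_i=p_i\cdot u_i$. For a function $f$ of the count, define
$$D_i^{ab}f=\mathbb E[f(S)\mid i\text{ intends }a]-\mathbb E[f(S)\mid i\text{ intends }b],$$
with the other agents' mixed actions held fixed. A vector $v$ is *decomposable on* $W$ if there are a profile and continuation payoffs $v+\Delta(S)\in W$ such that, for all $i,a,b$,
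$$\mathbb E\Delta_i=r(v_i-g_i),\tag{1}$$
$$r\,(u_i(a)-u_i(b))+D_i^{ab}\Delta_i\ge0\quad\text{if }p_i(a)>0.\tag{2}$$

We use two standard facts [1; 9, Chapter 7].

- $\mathcal E_N$ is compact and convex, and its extreme points are decomposable on it. In particular, a continuous convex function attains its maximum over $\mathcal E_N$ at a decomposable point.
- If every point of a bounded set $W$ is decomposable on $W$, then $W\subset\mathcal E_N$.

**The limit game.** For a distribution $m$ on $A$, let $\tilde m=(1-\varepsilon)m+\varepsilon/|A|$. A *state* is a pair $\omega=(m,P)$, where the crowding probability $P$ is $0$ if $\tilde m(\mathrm{go})<c$, is $1$ if $\tilde m(\mathrm{go})>c$, and is arbitrary in $[0,1]$ on the *threshold* $\tilde m(\mathrm{go})=c$. The states form a compact set. Let $U_\theta(a,\omega)$ be the expectation of
$$(1-P)\,\pi^0_\theta(s,\tilde m)+P\,\pi^1_\theta(s,\tilde m)$$
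over the realized action $s$ of an agent who intends $a$.

The *feasible set* $V\subset\mathbb R^\Theta$ is the convex hull of the vectors $(p_\theta\cdot U_\theta(\cdot,\omega))_\theta$ with $\omega=(\sum_\theta\mu_\theta p_\theta,P)$. The set of the folk theorem is
$$V^*=\{w\in V:\ w_\theta\ge\min_\omega\max_aU_\theta(a,\omega)\text{ for all }\theta\}.$$
We identify $w\in\mathbb R^\Theta$ with the vector in $\mathbb R^N$ that pays $w_\theta$ to every agent of type $\theta$. Distances in $\mathbb R^N$ are in the maximum norm.

**Definition 2.1** A distribution $m$ is *ordinary* if it is off the threshold and no type is indifferent among all actions there. The game is *nondegenerate* if ordinary distributions are dense and, for each type, there are two actions whose strict ranking is reversed between some two states.

SFBP is nondegenerate. Games in which some type always ranks the actions in the same order are not.

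**Definition 2.2** Let $\nu\in\mathbb R^\Theta$ be nonzero. An *assignment* consists of a state $\omega$ and an action $a_\theta$ for each type. These actions need not average to $m$. Its *score* is $\sum_\theta\nu_\theta U_\theta(a_\theta,\omega)$. It is *blocked* if there are actions $a\ne b$ such that all types with $\nu_\theta>0$ play $a$, all types with $\nu_\theta<0$ play $b$, and
$$\sum_\theta\nu_\theta\,[U_\theta(a,\omega)-U_\theta(b,\omega)]<0.$$
Either class of types may be empty. Let $\kappa(\nu)$ be the largest score of an unblocked assignment, and put
$$Q=\{w\in V:\ \nu\cdot w\le\kappa(\nu)\text{ for all }\nu\neq0\}.$$

Taking $\nu=-e_\theta$ shows that $Q\subset V^*$. With one type, $Q=V^*$.

Throughout, $C$ denotes a positive constant, independent of $N$ and $\delta$, that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $\|f\|_2=(\mathbb Ef(S)^2)^{1/2}$.

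## 3. An Example: Mirror-Image Deviations

This section is motivation only. Suppose that $j$ is to go to the bar and an identical agent $i$ is to stay home. If $i$ copies $j$, attendance rises by about one. If $j$ copies $i$, it falls by the same amount. To first order the two deviations are mirror images. Their effects on the distribution of the count have size $N^{-1/2}$, and they fail to cancel only at order $N^{-1}$.

Now let $d$ be the largest gap between two agents' equilibrium payoffs. Incentives make continuation payoffs fluctuate by $r\sqrt N$ a week, against a restoring drift of order $r$. Transfers between agents therefore need room $d\gtrsim rN$.

On the other hand, an unequal division can be maintained only by using the weak second-order signal. We shall see that this limits the gap to $d\lesssim(rN^2)^{-1/4}$. The two requirements are compatible just when $r\lesssim N^{-6/5}$.

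## 4. Two Preliminary Results

The first lemma limits what a count reveals.

**Lemma 4.1** *For every profile, all $i,j,a,b$, and every function $f$:*

(a) $|D_i^{ab}f|\le CN^{-1/2}\|f\|_2$;

(b) $|D_i^{ab}f-D_j^{ab}f|\le CN^{-1}\|f\|_2$;

(c) $|D_i^{ab}f|\le C\sqrt{(\log N)/N}\;\mathbb E|f|+CN^{-10}\max|f|$;

(d) $|u_i-u_j|\le CN^{-1/2}$ *if $i$ and $j$ have the same type.*

**Proof 4.2** Let $\mathcal M$ be the set of tremblers, and let $\chi=|A|(e_a-e_b)$. Given $\mathcal M$, the tremblers' actions are independent and uniform, and $S$ is symmetric in them. Hence
$$D_i^{ab}f=(1-\varepsilon)\,\mathbb E[f\chi(s_i)\mid i\in\mathcal M]=(1-\varepsilon)\,\mathbb E[fX\mid i\in\mathcal M],$$
where $X$ is the average of $\chi(s_k)$ over $k\in\mathcal M$. Conditioning on $i\in\mathcal M$ multiplies nonnegative expectations by at most $1/\varepsilon$. Also $|\mathcal M|\ge\varepsilon N/2$ except with exponentially small probability. Since $\chi$ has uniform mean zero, Cauchy–Schwarz gives (a) and Hoeffding's inequality gives (c).

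For (b), put $\chi'=|A|(\tilde p_j-\tilde p_i)$, which also has mean zero. The difference in question equals
$$(1-\varepsilon)\,\mathbb E[f\chi(s_i)\chi'(s_j)\mid i,j\in\mathcal M].$$
Replace $\chi(s_i)\chi'(s_j)$ by its average over ordered pairs of distinct tremblers. Terms from different unordered pairs are orthogonal, so this average has mean square $O(N^{-2})$. Cauchy–Schwarz gives (b).

For (d), the opponents of $i$ and those of $j$ differ only in one mixed action. Apply (a) to a population of $N-1$. □

The law of large numbers, together with (a) applied to the crowding indicator, has the following consequence. Uniformly over profiles, the average intended action and the crowding probability lie within $o(1)$ of a state $\omega$, and $u_i=U_\theta(\cdot,\omega)+o(1)$ for every agent $i$ of type $\theta$.

The second lemma shows that the orders in (a) and (b) are attained by bounded statistics whose effects can be prescribed exactly.

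**Lemma 4.3** *Fix $L$. Suppose that the agents form $L$ teams, and that the members of team $k$ all play $p_k$. For large $N$ there is a linear map $T$, taking a vector $\phi\in\mathbb R^A$ and a symmetric matrix $B\in\mathbb R^{A\times A}$ to a mean-zero function of $S$, with these properties:*

- $T(\mathbf 1,0)=0$ *and* $\max|T(\phi,B)|\le C(\sqrt N|\phi|+N|B|)$.
- *If a member of team $k$ intends $a$, the expectation of $T(\phi,B)$ is $(\phi+Bp_k)(a)$, up to a term independent of $a$.*

**Proof 4.4** Choose a representative of each team. Let $s_1,\dots,s_L$ be their realized actions, and let $S'$ be the count of everyone else. For $\xi\in\{0,\dots,L\}^A/\sqrt N$, define
$$F_\xi(S)=e^{\mathrm i\xi\cdot S}\big/\,\mathbb Ee^{\mathrm i\xi\cdot S'}.$$
The denominator has modulus at least $\cos(L/\sqrt N)^N$, so $|F_\xi|\le C$. With $z_a=e^{\mathrm i\xi_a}-1$,
$$\mathbb E[F_\xi\mid s_1,\dots,s_L]=\prod_k(1+z_{s_k}).$$

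The right side is a polynomial of degree at most $L$ in each $z_a$. The rescaled grid values $\sqrt Nz_a$ tend to the distinct numbers $0,\mathrm i,\dots,L\mathrm i$. By Lagrange interpolation, each coefficient of total degree $h$ is a fixed linear combination of the grid values of the polynomial, with weights $O(N^{h/2})$.

The coefficients of degree one count the representatives who take each action. Those of degree two count pairs. Take real parts of the corresponding combinations of the $F_\xi$, and invert the fixed matrix that takes intended actions to realized ones. For any $\phi'$ and symmetric $B'$, this gives a function bounded by $C(\sqrt N|\phi'|+N|B'|)$ whose expectation, given the representatives' intended actions $a_k$, is
$$\sum_k\phi'(a_k)+\sum_{k<l}B'(a_k,a_l).$$

Replace $\phi$ by its projection orthogonal to $\mathbf 1$, take $B'=-B$ and $\phi'=\phi+B\sum_lp_l$, and subtract the mean. This has the required effect for the representatives, and by symmetry for their teammates. □

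## 5. A First Negative Result

We first show that identical agents must be treated almost equally.

**Theorem 5.1** *If $i$ and $j$ have the same type, then every $w\in\mathcal E_N$ satisfies*
$$|w_i-w_j|\le C\left(\frac{N+H}{N^2}\right)^{1/4}.$$

**Proof 5.2** Let $\lambda=((N+H)/N^2)^{1/4}$. We may assume that $N$ is large and $\lambda\le1/6$, so that $r\ge N^{-2}$. Maximize
$$F(w)=w_j-w_i+\lambda(w_i-2)^2$$
over $\mathcal E_N$ at a decomposable point $v$. It suffices to show $v_j-v_i\le C\lambda$.

Put $\eta=2\lambda(2-v_i)\in[2\lambda,6\lambda]$. The inequality $F(v+\Delta)\le F(v)$ says that
$$Z:=(1+\eta)\Delta_i-\Delta_j\ \ge\ \lambda\Delta_i^2.$$
Let $a$ be $j$'s best action in her support, let $b$ be $i$'s worst action in hers, and put $\gamma=u_i(a)-u_i(b)$. By (1) and Lemma 4.1(d), for some constant $C_0$,
$$0\le\mathbb EZ=r\,[g_j-g_i-(v_j-v_i)+\eta(v_i-g_i)]\le r\,[\gamma-(v_j-v_i)+C_0\lambda].\tag{3}$$
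We may assume $v_j-v_i>C_0\lambda$. Then $\gamma>0$, $\mathbb EZ\le r\gamma$, and $\|\Delta_i\|_2^2\le r\gamma/\lambda$.

Drop the superscript $ab$. Condition (2) gives $D_i\Delta_i\le-r\gamma$ and $D_j\Delta_j\ge-r\gamma-CrN^{-1/2}$. Therefore
$$r\eta\gamma-CrN^{-1/2}\le D_j\Delta_j-(1+\eta)D_i\Delta_i=-D_jZ+(1+\eta)(D_j-D_i)\Delta_i.$$
By Lemma 4.1(b) and (c), the right side is at most
$$Cr\gamma\sqrt{(\log N)/N}+CN^{-10}+CN^{-1}\sqrt{r\gamma/\lambda}.$$
Since $\lambda\ge N^{-1/4}$, the first term can be absorbed on the left. Since also $\lambda^4\ge1/(rN^2)$, we obtain $\lambda\gamma\le C\lambda^2+C\sqrt{\gamma\lambda^3}$. Thus $\gamma\le C\lambda$, and (3) finishes the proof. □

Too much equality leaves no room for incentives. The *regret* of agent $i$ at a stage profile is $R_i=\max_au_i(a)-g_i$.

**Theorem 5.3** *Suppose that there is one type and $H\le N^{6/5}$. For a suitable $C$, put*
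$$\xi=C\big((H/N^{6/5})^{1/2}+N^{-1/5}\big).$$
*There is a stage profile with average regret at most $\xi$ such that no agent, in any equilibrium, earns more than its average payoff plus $\xi$.*

**Proof 5.4** By Theorem 5.1, all payoff gaps in $\mathcal E_N$ are at most $\Lambda=CN^{-1/5}$. Write avg and var for the mean and variance across agents. Maximize
$$F(w)=\operatorname{avg}w+\frac{\operatorname{var}w}{4\Lambda}$$
at a decomposable point $v$. The weights $n_i=1+(v_i-\operatorname{avg}v)/(2\Lambda)$ lie in $[1/2,3/2]$ and average to $1$. Maximality and (1) give
$$Z:=-\operatorname{avg}(n_i\Delta_i)\ge\frac{\operatorname{var}\Delta}{4\Lambda},\qquad 0\le\mathbb EZ=r\operatorname{avg}\big(n_i(g_i-v_i)\big)\le2r.$$

Let $Y_i=\Delta_i+Z$. Its average is minus the covariance of $n_i$ and $\Delta_i$ across agents. Hence $\operatorname{avg}Y_i^2\le\frac54\operatorname{var}\Delta$, and $\operatorname{avg}\|Y_i\|_2^2\le10\Lambda r$. Applying (2) and Lemma 4.1(a), (c) to $\Delta_i=Y_i-Z$ gives
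$$rR_i\le CN^{-1/2}\|Y_i\|_2+Cr\sqrt{(\log N)/N}+CN^{-10}.$$
So the average regret is at most $C\sqrt{\Lambda H/N}+C\sqrt{(\log N)/N}$.

Finally, for any $w\in\mathcal E_N$ and any agent $k$,
$$w_k-\Lambda\le F(v)\le\operatorname{avg}(n_iv_i)\le\operatorname{avg}(n_ig_i)\le\max_{i,a}u_i(a)\le\operatorname{avg}(g_i+R_i)+CN^{-1/2},$$
where the last step is Lemma 4.1(d). □

## 6. A Second Negative Result

Mirror-image deviations also constrain agents of different types.

**Theorem 6.1** *If $H/N^2\to0$, then $\max_{w\in\mathcal E_N}\operatorname{dist}(w,Q)\to0$.*

**Proof 6.2** By Theorem 5.1, any sequence of equilibrium payoffs has a subsequence that converges to some $w^*\in\mathbb R^\Theta$. The type averages of stage payoffs are uniformly within $o(1)$ of $V$, so $w^*\in V$.

Fix $\nu\ne0$. For each type with $\nu_\theta\ne0$, choose one agent and index her by $\theta$. All sums below run over these agents. Let $\lambda=\sqrt{H/N^2}$, and maximize $\sum(\nu_\theta w_\theta+\lambda w_\theta^2)$ at a decomposable point $v$. For large $N$, the weights $n_\theta=\nu_\theta+2\lambda v_\theta$ have the same signs as the $\nu_\theta$. As before,
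$$Z:=-\sum n_\theta\Delta_\theta\ge\lambda\sum\Delta_\theta^2,\qquad0\le\mathbb EZ=r\sum n_\theta(g_\theta-v_\theta)\le Cr.$$

Let $a_\theta$ maximize $\nu_\theta u_\theta$ over the support of agent $\theta$. Pass to a subsequence along which these actions are constant and the state converges to some $\omega$. Maximality and $\mathbb EZ\ge0$ show that $\nu\cdot w^*$ is at most the score of this assignment. It remains to show that the assignment is unblocked.

Suppose that $a_\theta=a$ for all positive weights and $a_\theta=b$ for all negative weights. Apply (2) to the deviations from $a$ to $b$ and from $b$ to $a$, respectively. Summing with weights $|n_\theta|$ gives
$$r\sum n_\theta\,(u_\theta(a)-u_\theta(b))+\sum n_\theta D_\theta^{ab}\Delta_\theta\ge0.$$
Fix one chosen agent $i$. By Lemma 4.1(b), the second sum is
$$-D_i^{ab}Z+O\big(N^{-1}\sqrt{r/\lambda}\big).$$
This is $o(r)$, by Lemma 4.1(c) and because $\lambda rN^2\to\infty$. Dividing by $r$ and passing to the limit yields $\sum\nu_\theta[U_\theta(a,\omega)-U_\theta(b,\omega)]\ge0$. □

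## 7. A Positive Result

We now show that there are no further obstacles.

**Theorem 7.1** *Let the game be nondegenerate.*

(a) *If $H/N^{6/5}\to\infty$, every interior point of $Q$ belongs to $\mathcal E_N$ for all large $N$.*

(b) *If $H/N^2\to\infty$, every interior point of $V^*$ belongs to $\mathcal E_N$ for all large $N$.*

The equilibria divide the agents into teams, each with a public account. A team with payoff vector $u_k$ is charged, in expected future payoffs, $u_k+\psi_k$ for its actions. We call $\psi_k\in\mathbb R^A$ a *surcharge* if it is nonnegative and vanishes on the team's support. The team's members are then willing to play as prescribed. The difficulty is to make the charges balance under given weights $n_k$.

**Lemma 7.2** *Let $\rho\in\mathbb R^A$. In each situation below, the named teams can **absorb** $\rho$: they have surcharges with $|\psi_k|\le C|\rho|/|n_k|$ such that $\rho+\sum n_k\psi_k$ is a constant vector.*

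(i) *$n_j>0>n_i$, team $j$ plays $a$, team $i$ plays $b$, and $\rho(a)\ge\rho(b)$. Here $a=b$ is allowed.*

(ii) *$n_in_j>0$, and teams $i,j$ play different pure actions.*

(iii) *$n_j\ne0$, and team $j$ plays only maximizers of $\rho/n_j$.*

**Proof 7.3** For (i), shift $\rho$ by a constant so that $\rho(b)=0$. Take $\psi_j=\rho_-/n_j$ and $\psi_i=\rho_+/|n_i|$, where $\rho=\rho_+-\rho_-$ is the decomposition into positive and negative parts.

For (ii), shift $\rho$ so that $-\rho/n_j\ge0$. If $j$ plays $a$, take $\psi_i=-\rho(a)e_a/n_i$ and $\psi_j=-(\rho-\rho(a)e_a)/n_j$.

For (iii), take $\psi_j=\max(\rho/n_j)-\rho/n_j$. □

**Lemma 7.4** *Suppose that some teams play fixed actions, some play a common mixed action $q$, and the rest play $(1-s)m_0+sm_1$ with $s\in[0,1]$. Let $\rho\in\mathbb R^A$ and $\chi\in\mathbb R$ depend continuously on $(q,s)$, with $\chi\ge0$ at $s=0$ and $\chi\le0$ at $s=1$. Then for some $(q,s)$, we have $\chi=0$ and $q$ is supported on maximizers of $\rho$.*

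**Proof 7.5** Apply Kakutani's theorem to the correspondence that replaces $q$ by the mixtures of maximizers of $\rho$, and $s$ by the point of $[0,1]$ nearest to $s+\chi$. □

**Proof 7.6** (of Theorem 7.1) Let $w^*$ be the interior point. Let $h$ be the support function of $Q$ in part (a), and of $V^*$ in part (b). Choose $R,\sigma>0$ such that
$$h(\nu)\ge\nu\cdot y+\sigma\|\nu\|_1\quad\text{for all }\nu\text{ and all }|y-w^*|\le R.\tag{4}$$
Fix $\eta>0$ small in terms of $\sigma$, and put $\lambda=\eta^{1/3}$. Constants in terms written $O(\eta)$ or $O(\lambda)$ are absolute. Other constants may depend on all the fixed choices below, but not on the point being decomposed.

*Step 1: teams.* Choose finitely many *base profiles* $(p_\theta)$, fully mixed and with ordinary averages, such that for every $\nu$ one of them has weighted payoff at least $h(\nu)-\eta\|\nu\|_1$. This is possible because ordinary distributions are dense, and payoffs on the threshold are convex combinations of their limits from the two sides.

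Split each type into $K$ teams of nearly equal size, and let $L=K|\Theta|$. Take $K$ so large that reassigning up to $1+1/\eta$ teams moves the average action by as little as the finitely many continuity requirements below demand.

One such requirement is the following. Whatever those teams do, Lemma 7.4 lets the other teams *steer* to any state $\omega$, meaning that every $u_k$ is within $\eta$ of its type's $U_\theta(\cdot,\omega)$. To see this, take a finite net of states, each either off the threshold or with $0<P<1$. In the first case, use $m_0=m_1=m$ and $\chi=0$. In the second, take $m_0$ and $m_1$ near $m$, below and above the threshold, and let $\chi$ be $P$ minus the crowding probability.

*Step 2: the set of accounts.* In part (a), let $d=N^{-1/5}$. In part (b), let $d=\max(N^{-1/5},\sqrt{rN^2})$. In both parts,
$$N^{-1/5}\le d\to0,\qquad rN/d\to0,\qquad rN^2d^4\to0.\tag{5}$$
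In part (b), also $rN^2/d\to0$.

For a vector $v\in\mathbb R^L$ of team payoffs, let $y(v)\in\mathbb R^\Theta$ list the means of each type's $K$ entries. Let $x_\theta(v)\in\mathbb R^K$ list the deviations from the mean within type $\theta$. Define a convex function $\Gamma$ by $\Gamma(0)=0$ and
$$\Gamma'(d\arctan G+d^2G)=G\qquad(G\ge0).$$
At the point where its slope is $G$,
$$\Gamma=\tfrac d2\log(1+G^2)+\tfrac12d^2G^2,\qquad\Gamma''\le\min\{(1+G^2)/d,\ 1/d^2\}.$$
Put
$$\Psi(v)=\frac{|y(v)-w^*|^2}{R^2}+\sum_\theta\Gamma(|x_\theta(v)|),\qquad W=\{\Psi\le1\}.$$
The set $W$ is bounded and contains $w^*$. We show that every $v\in W$ is decomposable on $W$.

Let $n=\nabla\Psi(v)$, $G_\theta=\Gamma'(|x_\theta(v)|)$, $G=\sum_\theta G_\theta$, and $y=y(v)$. Let $\nu_\theta$ be the sum of $n_k$ over the teams of type $\theta$, so that $\nu=2(y-w^*)/R^2$. On $W$ we have $dG_\theta\le\sqrt2$ and $|x_\theta(v)|\le3d$. Hence
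$$n\cdot v\le\nu\cdot y+3dG.\tag{6}$$

Since $\Gamma'$ is convex and vanishes at zero, the Hessian of $\Gamma(|x|)$ has norm $\Gamma''(|x|)$. Moving $x_\theta$ by at most $d/(4+4G_\theta)$ keeps the slope at most $2G_\theta+1$. Taylor's theorem therefore gives
$$\Psi(v+z)\le\Psi(v)+n\cdot z+C|y(z)|^2+\sum_\theta J_\theta|x_\theta(z)|^2.\tag{7}$$
Here we may always take $J_\theta=1/d^2$. We may take $J_\theta=C(1+G_\theta)^2/d$ if $|x_\theta(z)|\le d/(4+4G_\theta)$.

If $\Psi(v)\le1/2$, play a stage equilibrium in which teammates act alike, and take $\Delta=r(v-g)$. By (7), this changes $\Psi$ by at most $o(1)$. So assume $\Psi(v)>1/2$. Then
$$dG\le1/2\ \text{ implies }\ |\nu|\ge1/R,\tag{8}$$
and in all cases $\|n\|_1\ge(1+G)/C$.

*Step 3: plans.* For a team profile $(p_k)$, put $\rho=\sum_kn_ku_k$. By Lemma 4.1(d), $|\rho|\le C+CG/\sqrt N\le C$. The same bound holds for the sum over a single type.

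A *plan* consists of a team profile, surcharges $\psi_k$, a symmetric matrix $B$, and a vector $t\in\mathbb R^L$ with $n\cdot t=0$, such that
$$\rho+\sum_kn_k\psi_k-B\sum_kn_kt_kp_k\quad\text{is a constant vector.}$$
Given a plan, use Lemma 4.3 to set
$$f_k=T(u_k+\psi_k-t_kBp_k,\ t_kB),\qquad\Delta=r(v-g-f).$$
Condition (1) holds because $f$ has mean zero. A member of team $k$ who intends $a$ obtains $-r\psi_k(a)$ plus a constant, so (2) holds. By linearity of $T$, we have $n\cdot f(S)=0$ for every $S$. Thus $n\cdot\Delta=-r\,n\cdot(g-v)$. We call $n\cdot(g-v)$ the *drift*.

A plan is *simple* if $B=0$ and $|\psi_k|\le C/(1+G_\theta)$ for each team $k$ of each type $\theta$. In that case
$$|\Delta|\le Cr\sqrt N,\qquad|x_\theta(\Delta)|\le Cr\sqrt N/(1+G_\theta).$$
The quadratic terms in (7) are then at most $Cr^2N/d=o(r)$. So a simple plan with drift at least $1/C$ keeps $v+\Delta(S)$ in $W$ for every $S$.

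*Step 4: choosing a plan.* Call team $k$ *active* if $|n_k|\ge(\eta/L)\|n\|_1$. The inactive teams have total weight at most $\eta\|n\|_1$. Whenever active teams absorb $\rho$, the resulting plan is simple.

In the first two cases, some type $\theta$ has active teams $i,j$ with $n_j>0>n_i$. Put $\zeta=\sum_{k\ne i,j}|n_k|$, and let $M$ be a large constant.

**Case 7.6.1** *There is such a pair, and $dG\le1/M$ or $\zeta\ge M$.*

Start from the base profile for $\nu$. There each type has a best and a worst action, with payoffs strictly above and strictly below that of its base mixture. Every team $k\ne i,j$ moves a small fixed probability from its worst action to its best if $n_k>0$, and the other way if $n_k<0$. Teams $i$ and $j$ both play their best action if $n_i+n_j\ge0$, and both play their worst otherwise.

If the probability moved is small and $K$ is large, the strict comparisons persist and payoff vectors change by at most $\eta$. The pair absorbs $\rho$ by Lemma 7.2(i). Payoff differences between teams of the same type contribute $O(G/\sqrt N)=o(1)$. By (4) and (6), the drift is at least
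$$(\sigma-2\eta)\|\nu\|_1+\zeta/C-3dG-o(1),$$
with $C$ independent of $M$. By (8) and the bound on $dG$, this is at least a positive constant when $M$ is large.

**Case 7.6.2** *There is such a pair, $dG>1/M$, and $\zeta<M$.*

This is where the second-order signal is needed. We have $n_j,|n_i|\ge1/(Cd)$ and $|n_i+n_j|\le C$. Also $G_{\theta'}\le M$ for every other type $\theta'$.

Let $a,b$ be actions whose ranking is reversed for type $\theta$. By continuity, $a$ is better at some $m_0$ and $b$ is better at some $m_1$, both off the threshold. Team $j$ plays $a$ and team $i$ plays $b$.

Write $\rho=\rho'+\rho''$, where $\rho'$ is the contribution of type $\theta$. Let $l$ be a team of another type with the largest $|n_l|$. If no such team has nonzero weight, then $\rho''=0$ and $l$ is not needed. By Lemma 7.4, we can arrange that $l$ plays only maximizers of $\rho''/n_l$ and that
$$u_j(a)-u_j(b)=M'd,$$
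where $M'$ is a further constant. The drift is then at least $n_jM'd-C$, with $C$ independent of $M'$. This exceeds $1$ when $M'$ is large.

Team $l$ absorbs $\rho''$, with $|\psi_l|\le C$. Next,
$$\beta:=\rho'(a)-\rho'(b)=\nu_\theta M'd+O(G/\sqrt N)=O(d).$$
The pair absorbs $\rho'-\beta e_a$ by Lemma 7.2(i), with surcharges $O(d)$. Only $\beta e_a$ remains.

Let $t$ be the indicator of the teams of type $\theta$, minus $(\nu_\theta/n_j)e_j$. Then $n\cdot t=0$ and $|x_\theta(t)|\le Cd$. The vector
$$\sum_kn_kt_kp_k=n_j(e_a-e_b)+O(1)$$
has norm at least $1/(Cd)$. Some symmetric $B$ with $|B|\le Cd^2$ therefore maps it to $\beta e_a$, and this completes a plan.

Lemma 4.3 and $d\ge N^{-1/5}$ give
$$|y(\Delta)|\le CrNd^2,\qquad|x_\theta(\Delta)|\le CrNd^3,\qquad|x_{\theta'}(\Delta)|\le Cr\sqrt N\quad(\theta'\ne\theta).$$
Use (7) with $J_\theta=1/d^2$ and $J_{\theta'}=C/d$. The quadratic terms total at most $Cr^2(N^2d^4+N/d)$, which is $o(r)$ by (5). Hence $v+\Delta(S)\in W$.

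In the remaining cases, no type has active teams of both signs. Then $\|n\|_1\le\|\nu\|_1+2\eta\|n\|_1$, so $\|n\|_1\le2\|\nu\|_1$ and $G\le C$. By (4), (6) and (8), the drift is at least $1/C$ as soon as
$$n\cdot g\ge h(\nu)-O(\lambda)\|\nu\|_1.\tag{9}$$

**Case 7.6.3** *There is no such pair, and two active teams each have $|n_k|\le\eta\|n\|_1$.*

Use the base profile for $\nu$, except that these two teams play pure actions. They play the same action if their weights have opposite signs, and different actions otherwise. They absorb $\rho$ by Lemma 7.2(i) or (ii). The reassignment costs $O(\eta)\|\nu\|_1$, so (9) holds.

**Case 7.6.4** *None of the above.* Then at most $1+1/\eta$ teams are active.

Consider part (a) first. Let $\nu'_\theta$ be the total weight of the active teams of type $\theta$. Obtain $\nu''$ from $\nu'$ by multiplying the negative entries by $1+\lambda$. Take an unblocked assignment for $\nu''$ with score $\kappa(\nu'')\ge h(\nu'')$. Its score under $\nu'$ is at least $h(\nu)-O(\lambda)\|\nu\|_1$.

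The active teams play their types' assigned actions, and the others steer to the assigned state. This gives (9). There are three possibilities for absorbing $\rho$.

1. Two active teams of the same sign play different actions, or two of opposite signs play the same action. They absorb $\rho$.

2. Both signs occur, the positive teams all play $a$, and the negative teams all play $b\ne a$. Let $X$ and $Y$ be the sums of $|\nu'_\theta|\,[U_\theta(a,\omega)-U_\theta(b,\omega)]$ over the positive and the negative types. Since the assignment is unblocked, $X\ge(1+\lambda)Y$. If $Y\ge\lambda\|\nu\|_1$, then
$$\rho(a)-\rho(b)\ge X-Y-O(\eta)\|\nu\|_1\ge(\lambda^2-O(\eta))\|\nu\|_1\ge0,$$
and Lemma 7.2(i) applies. Otherwise move the negative active teams to $a$, and steer again. This lowers the score by $Y<\lambda\|\nu\|_1$, so (9) persists and we are in the first possibility.

3. Only one sign occurs, and all active teams play the same action. Let $j$ be an active team. Since the assignment is unblocked, this action maximizes $\sum_\theta\nu'_\theta U_\theta(\cdot,\omega)/n_j$. By Lemma 7.4, we can replace it, while steering, by a common mixture of exact maximizers of $\rho/n_j$. This changes $n\cdot g$ by $O(\eta)\|\nu\|_1$, and Lemma 7.2(iii) applies.

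Now consider part (b). If only one team is active, then $\nu''$ is a multiple of some $e_\theta$. In these directions $\kappa$ is at least the support function of $V^*$, so the preceding argument applies.

Otherwise take two active teams $i,j$ and the base profile for $\nu$. Perturb $p_j$ by at most $\eta$ so that $|p_i-p_j|\ge1/C$. Then (9) holds. Take zero surcharges, $t=e_i/n_i-e_j/n_j$, and a bounded symmetric $B$ with $B(p_i-p_j)=\rho$. This is a plan with $|\Delta|\le CrN=o(d)$. The quadratic terms in (7) are at most $Cr^2N^2/d=o(r)$, as required.

Every point of $W$ is thus decomposable on $W$, and $w^*\in\mathcal E_N$. □

A compact convex set with nonempty interior is approximated by finite sets of its interior points. Theorems 6.1 and 7.1 therefore combine as follows.

**Corollary 7.7** *Let the game be nondegenerate. If $Q$ has nonempty interior and $N^{6/5}\ll H\ll N^2$, then $\mathcal E_N$ converges to $Q$ in Hausdorff distance. If $V^*$ has nonempty interior and $H\gg N^2$, every point of $V^*$ is a limit of equilibrium payoffs.*

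## 8. Fairness and Efficiency without Fees

We return to the bar. In the *sorted outcome*, a share $(c-\varepsilon/2)/(1-\varepsilon)$ of the agents always intend to go, the rest always intend to stay, and the bar is full but uncrowded. In the uniform game, the largest feasible average payoff in the limit is $c\alpha$.

**Corollary 8.1** *In the uniform SFBP:*

(a) *If $H\ll N^{6/5}$, no agent earns more than $o(1)$ in any equilibrium.*

(b) *If $H\gg N^{6/5}$ and $0<y<c\alpha$, then for large $N$ some equilibrium pays every agent exactly $y$.*

(c) *If $H\ll N^2$, all equilibrium payoff gaps tend to zero. If $H\gg N^2$, the payoffs of the sorted outcome are a limit of equilibrium payoffs.*

**Proof 8.2** Consider the stage profile of Theorem 5.3. Let $\gamma_i$ be agent $i$'s expected payoff from actually attending. The $\gamma_i$ differ by $O(N^{-1/2})$. Let $\gamma$ be the smallest. If $\gamma\le0$, all stage payoffs are at most $CN^{-1/2}$.

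If $\gamma>0$, the crowding probability is below $\alpha<1$. By Chebyshev's inequality, mean attendance is at most $cN+C\sqrt N$. The average probability of intending to stay is then at least $1/C$, so the average regret is at least $\gamma/C$. Hence $\gamma\to0$, which proves (a).

For (b), note that $Q=[\frac\varepsilon2(\alpha-1),\,c\alpha]$ and apply Theorem 7.1(a). The first half of (c) is Theorem 5.1. For the second half, treat the two classes as separate types with the same payoffs, and apply Theorem 7.1(b). The set $V^*$ has nonempty interior because the two attendance rates can be varied independently below capacity. □

We can also treat the non-uniform problem, which [4] sets aside.

**Corollary 8.3** *Consider SFBP with distinct values $\alpha_\theta$.*

(a) *$Q$ has nonempty interior and contains the equal-access payoffs $(c\alpha_\theta)_\theta$.*

(b) *Every $w\in Q$ satisfies $|w_\theta-w_{\theta'}|\le5\sqrt{|\alpha_\theta-\alpha_{\theta'}|}$.*

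(c) *Suppose that there are two types, with $\alpha_1<\alpha_2$, $\mu_2=(c-\varepsilon/2)/(1-\varepsilon)$, and $5\sqrt{\alpha_2-\alpha_1}<(1-\varepsilon)\alpha_1$. Then the best equilibrium welfare stays bounded below the feasible optimum if $H\ll N^2$, and converges to it if $H\gg N^2$.*

**Proof 8.4** Let $\alpha=(\alpha_\theta)_\theta$ and $w=x(\alpha-P_0\mathbf 1)$, where $\varepsilon/2<x<c$ and $P_0>0$ is small. Then $w$ is positive and interior to $V$. We show that $\kappa(\nu)-\nu\cdot w$ is bounded away from zero on the unit sphere.

If $\nu\ge0$, use the assignment in which all go and $P=0$. If $\nu\le0$, use the one in which all stay and $P=1$. Both are unblocked and give a uniform margin.

If $\nu$ has both signs, assignments with a common action are unblocked. They yield the four vectors $q(\alpha-P\mathbf 1)$ with $q\in\{\varepsilon/2,1-\varepsilon/2\}$ and $P\in\{0,1\}$. The vector $w$ is a combination of these with positive weights. This gives a margin that is continuous in $\nu$ and positive unless $\nu$ is orthogonal to both $\alpha$ and $\mathbf 1$.

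Such a $\nu$ has at least three nonzero entries, two of which share a sign. Take $P=0$. If those two are positive, let one of them alone go. If they are negative, let one of them alone stay. This assignment is unblocked for all nearby weights, and its score is $(1-\varepsilon)|\nu_\theta|\alpha_\theta>0=\nu\cdot w$, where $\theta$ is the chosen type. By compactness, $w$ is interior to $Q$. Letting $P_0\to0$ and $x\to c$ completes (a).

For (b), let $\Lambda=|\alpha_\theta-\alpha_{\theta'}|$ and $\nu=e_\theta-(1+\sqrt\Lambda)e_{\theta'}$. Suppose that an unblocked assignment gives $a$ to $\theta$ and $b$ to $\theta'$. Put $Y=U_{\theta'}(a,\omega)-U_{\theta'}(b,\omega)$. Then $(1+\sqrt\Lambda)Y\le Y+2\Lambda$, so $Y\le2\sqrt\Lambda$. The score is at most $\Lambda+Y+\sqrt\Lambda\le4\sqrt\Lambda$, and (b) follows.

In (c), the unique welfare maximizer in $V$ is the sorted outcome, with payoffs $(\frac\varepsilon2\alpha_1,(1-\frac\varepsilon2)\alpha_2)$. It lies in $V^*$. Its payoff gap is at least $(1-\varepsilon)\alpha_1$, so by (b) it lies outside $Q$. Apply Theorems 6.1 and 7.1(b). □

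## 9. Conclusion

When actions are noisy and strategies are public, identical agents can share the bar fairly and nearly efficiently without fees. The patience required is of order $N^{6/5}$, polynomially more than the time needed to detect cheating. Between this threshold and $N^2$, the equilibrium payoffs of a nondegenerate anonymous game converge to $Q$, provided that $Q$ has nonempty interior. The rest of the folk theorem requires patience of order $N^2$.

Three questions remain open here. The negative results do not cover strategies that depend on an agent's private history. With several types, we have not determined what can be achieved below $N^{6/5}$. Nor have we found the limiting payoffs when $H$ is exactly of order $N^{6/5}$ or $N^2$.
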